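# How much is needed to separate AIC from BIC? A three-point proof of Yang's theorem

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Yang (2005) proved that a consistent model selection rule cannot estimate a regression function at the minimax rate. His proof uses uniformly most powerful tests, and the shorter argument of Leeb & Pötscher uses contiguity. Is either theory needed? We show that the full theorem follows by integrating one pointwise inequality between three normal densities with equally spaced means. That inequality is the parallelogram law followed by $2\sqrt{ab}\leqslant a+b$. It also gives a finite-sample bound and applies to model averaging.

*Some key words:* AIC; BIC; Consistency; Minimax-rate optimality; Model averaging; Model selection.

## 1. INTRODUCTION

### 1·1. *Motivation*

In parametric regression, BIC finds the true model with probability tending to one, while AIC has worst-case risk of order $1/n$. Theorem 1 of Yang (2005) says that no rule does both, however its penalty depends on the data.

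The reason is that a consistent rule keeps choosing a small model when the truth lies a fixed number of standard errors outside it, and that number can be as large as we please. All the difficulty lies in transferring a probability from a point of the small model to a point outside it. We show that two lines of algebra make this transfer.

### 1·2. *Formulation of the problem*

The observations are
$$Y_i=f(x_i)+\varepsilon_i\quad(i=1,\ldots,n),$$
with fixed design points and independent $N(0,\sigma^2)$ errors, where $\sigma>0$. The candidate models are finite-dimensional linear spaces of functions $\mathcal F_k$, indexed by a finite or countable set $\Gamma$. The true model for $f$ is the smallest candidate containing $f$. We use the same symbol for a function and for its vector of values at the design points, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$.

A selection rule $\delta$ chooses an index $\hat k$ and reports the least squares fit $\hat f$ in $\mathcal F_{\hat k}$. Its risk is
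$$R(f;\delta;n)=n^{-1}E_f\|\hat f-f\|^2,$$
and the risk of any other estimator is defined in the same way. The rule is consistent if, for each $f$ that has a true model, it selects that model with probability tending to one.

### 1·3. *Earlier proofs*

Yang (2005) bounds the risk below by the squared bias of the small model times the probability of selecting it. To control that probability he turns the rule into a test and compares it with the uniformly most powerful test of the same size. He then chooses an alternative in terms of the critical value.

The simplest earlier proof known to us is that of Leeb & Pötscher (2008, Theorem 2.1); see also Leeb & Pötscher (2005, Appendix C). They fix a local alternative, let $n\to\infty$, and then let the alternative move away. The transfer of probability is delegated to contiguity, which they obtain from local asymptotic normality. This also covers nonnormal errors. For normal errors, one instead finds the distribution of the loglikelihood ratio and applies Le Cam's first lemma; see also Casella & Consonni (2009, § 4).

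The constrained risk inequalities of Brown & Low (1996) and Duchi & Ruan (2018) make a similar transfer. They change measure, apply the Cauchy–Schwarz inequality and evaluate the second moment of the likelihood ratio.

We keep Yang's bias bound and Leeb & Pötscher's order of limits, and replace the transfer step. Our inequality is a pointwise relative of the Cauchy–Schwarz step, and the identity behind it is the classical completion of the square by which that second moment is evaluated. The saving comes from asking for less. Contiguity shows that the small model is selected with probability tending to one, but one half is enough, and one half can be read off the densities. No optimal test, limit theorem or integral inequality is invoked, and no distribution or moment of any statistic is computed.

## 2. WHY DOES CONSISTENCY RULE OUT THE MINIMAX RATE?

The assumption is that of Yang (2005).

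*Assumption* 1. There are indices $k_1,k_2\in\Gamma$ and functions $\varphi\in\mathcal F_{k_2}$ and $f_0\in\mathcal F_{k_1}$ such that:

(i) $\mathcal F_{k_1}\subset\mathcal F_{k_2}$;

(ii) at the design points $\varphi$ is orthogonal to $\mathcal F_{k_1}$, and $\|\varphi\|^2/n$ stays bounded away from zero and infinity for large $n$;

(iii) every candidate that contains $f_0$ contains $\mathcal F_{k_1}$.

**THEOREM 1** (Yang, 2005). *Let Assumption* 1 *hold and let $\delta$ be a consistent selection rule, possibly randomised. Then, for every $c>0$,*
$$n\sup_{f\in\mathcal F_{k_2}}R(f;\delta;n)\;\geqslant\;n\sup_{0\leqslant\beta\leqslant c}R(f_0+\beta\varphi;\delta;n)\;\to\;\infty.\tag{1}$$

Throughout, take $n$ large enough that $\|\varphi\|>0$, and put
$$u=\varphi/\|\varphi\|,\qquad f_t=f_0+t\sigma u\quad(t\geqslant0).$$
Thus $f_t$ belongs to $\mathcal F_{k_2}$ and lies at distance $\sigma t$ from $\mathcal F_{k_1}$. Write $p_t$ for the density of $Y$ and $\mathrm{pr}_t$ for probability when $f=f_t$. By (iii) the true model for $f_0$ is $k_1$, so consistency gives
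$$\alpha_n=\mathrm{pr}_0(\hat k\neq k_1)\to0.$$

The proof, given in the Appendix, rests on the inequality
$$2p_t\leqslant e^{t^2}p_0+p_{2t}.$$
By this inequality, an event that is negligible under $f_0$ has probability at most about one half under $f_t$. The only property of $p_{2t}$ used in drawing this conclusion is that it integrates to one.

*Remark* 1. Statement (1) includes the extensions to bounded parameters and to randomised rules noted by Yang. The proof uses consistency only at $f_0$. It allows any estimator with values in the selected model, and it does not matter whether the rule knows $\sigma$.

*Remark* 2. For any rule and any $n$ with $0<\alpha_n<\frac12$, putting $t^2=\log\{1/(2\alpha_n)\}$ in (A2) gives
$$n\sup_{f\in\mathcal F_{k_2}}R(f;\delta;n)\geqslant\frac{\sigma^2}{4}\log\frac1{2\alpha_n}.$$
An error probability that decays like a power of $n$ therefore costs at least a factor of order $\log n$. For the suboptimality of BIC itself, see Foster & George (1994).

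## 3. THE SAME INEQUALITY APPLIES TO COMBINED MODELS

This section and the next give by-products, which are not needed for Theorem 1.

A combining method $\tau$ reports $\hat f=\sum_kW_kM_kY$. Here $M_k$ is the orthogonal projection onto model $k$, and the data-dependent weights $W_k$ are nonnegative and sum to one.

**PROPOSITION 1.** *Let Assumption* 1 *hold, and suppose that at the design points each candidate either contains $\varphi$ or is orthogonal to it. If $W_{k_1}\to1$ in probability under $f_0$, then* (1) *holds with $\tau$ in place of $\delta$.*

Theorem 2 of Yang (2005) is stated without the extra condition on the candidates, and we do not claim that generality. The condition holds in the two-model case for which his proof is written out. It also holds for subsets of orthogonal regressors, with $\varphi$ one of the regressors.

## 4. BAYESIAN MODEL AVERAGING NEEDS NO CONDITION ON THE POSTERIOR MEAN

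Theorem 3 of Yang (2005) concerns two models. It assumes that the posterior model probabilities are consistent and that the posterior mean of the slope is sufficiently accurate. When $\sigma$ is known, the second condition can be dropped and any list of models can be allowed.

**PROPOSITION 2.** *Let Assumption* 1 *hold with $\sigma$ known. Put any proper prior on the models and their parameters, depending on $n$ if desired but not on $Y$, and let $\psi$ estimate $f$ by its posterior mean. If the posterior probability of $k_1$ tends to one in probability under $f_0$, then* (1) *holds with $\psi$ in place of $\delta$.*

## APPENDIX

### *Proofs*

*Proof of Theorem* 1. Fix $t>0$. Since $f_t$ is the midpoint of $f_0$ and $f_{2t}$, the parallelogram law gives, for all $y\in\mathbb R^n$,
$$\|y-f_0\|^2+\|y-f_{2t}\|^2=2\|y-f_t\|^2+2\sigma^2t^2.$$
As $p_s(y)=(2\pi\sigma^2)^{-n/2}\exp\{-\|y-f_s\|^2/(2\sigma^2)\}$, it follows that
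$$2p_t=2\bigl(e^{t^2}p_0\,p_{2t}\bigr)^{1/2}\leqslant e^{t^2}p_0+p_{2t}.$$
Integrate over any event $A$ or, if there is randomisation, against the conditional probability of $A$ given $Y=y$. This yields
$$2\,\mathrm{pr}_t(A)\leqslant e^{t^2}\mathrm{pr}_0(A)+1.\tag{A1}$$

Take $A=\{\hat k\neq k_1\}$. Outside $A$ the estimator lies in $\mathcal F_{k_1}$, at distance at least $\sigma t$ from $f_t$. Hence
$$nR(f_t;\delta;n)\geqslant\sigma^2t^2\{1-\mathrm{pr}_t(A)\}\geqslant\tfrac12\sigma^2t^2\bigl(1-e^{t^2}\alpha_n\bigr).\tag{A2}$$
Now $\alpha_n\to0$, and $f_t=f_0+\beta\varphi$ with $\beta=\sigma t/\|\varphi\|\leqslant c$ for large $n$. The lower limit of $n\sup_{0\leqslant\beta\leqslant c}R(f_0+\beta\varphi;\delta;n)$ is therefore at least $\sigma^2t^2/2$. Since $t$ is arbitrary, (1) follows. □

*Proof of Proposition* 1. Fix $t>1$ and let $A=\{u'\hat f>\sigma\}$. Outside $A$ we have $\|\hat f-f_t\|\geqslant u'(f_t-\hat f)\geqslant\sigma(t-1)$. As in the last step above, it therefore suffices, for any estimator, to show for each such $t$ that
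$$\limsup_{n\to\infty}\mathrm{pr}_t(A)\leqslant\tfrac12.\tag{A3}$$

Each $M_ku$ is either $u$ or $0$, and $M_{k_1}u=0$. Hence $|u'\hat f|\leqslant(1-W_{k_1})|u'Y|$. Under $f_0$, the first factor tends to zero in probability and $u'Y\sim N(0,\sigma^2)$. Thus $\mathrm{pr}_0(A)\to0$, and (A1) gives (A3). □

*Proof of Proposition* 2. Let $W(y)$ be the posterior probability of $k_1$ and $\hat f(y)$ the posterior mean. The mean exists because the prior is proper and $\|f\|$ times the likelihood is bounded in $f$. We verify (A3) using the exponential tilting that underlies Tweedie's formula (Efron, 2011).

Replacing $y$ by $y+\sigma u$ multiplies the likelihood of $f$ by $\exp(u'f/\sigma)$ and by a factor free of $f$. Since $u'f=0$ on $\mathcal F_{k_1}$, Bayes' rule and Jensen's inequality give
$$W(y+\sigma u)=\frac{W(y)}{E\{\exp(u'f/\sigma)\mid y\}}\leqslant\exp\{-u'\hat f(y)/\sigma\}.$$
On $A=\{u'\hat f>\sigma\}$ we therefore have $W(Y+\sigma u)<e^{-1}$. When $Y$ has density $p_t$, the vector $Y+\sigma u$ has density $p_{t+1}$. By (A1) with $t+1$ in place of $t$,
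$$\mathrm{pr}_t(A)\leqslant\mathrm{pr}_{t+1}\{W(Y)<e^{-1}\}\leqslant\tfrac12+\tfrac12e^{(t+1)^2}\mathrm{pr}_0\{W(Y)<e^{-1}\}\to\tfrac12.$$
This proves (A3). □
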